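# Attainable Monotone Benchmarks in Multidimensional Budget-Feasible Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multidimensional budget-feasible mechanism design*, a buyer with budget $B$ procures items from players who each own several items and have a private cost function over them. Neogi, Pashkovich and Swamy showed that the algorithmic optimum $\mathrm{OPT}_{\mathsf{Alg}}$ admits no constant-factor approximation here. They proposed a smaller benchmark, $\mathrm{OPT}_{\mathsf{Bench}}$, that discards one player.

*We ask which other benchmarks can be approximated.* We consider monotone subadditive valuations and all *monotone* benchmarks, those that do not decrease when costs fall. We impose no bound on running time.

We have three main results.

1. For arbitrary, additive, subadditive or superadditive costs, a monotone benchmark is attainable by a budget-feasible-in-expectation mechanism, up to an absolute constant factor, if and only if it satisfies a Kraft-type inequality for each player separately. For arbitrary costs, a randomized form of the inequality characterizes universally budget-feasible mechanisms in the same sense.
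2. $\mathrm{OPT}_{\mathsf{Bench}}$ is far from the largest attainable benchmark. It gives up the factor $R=\mathrm{OPT}_{\mathsf{Alg}}/\mathrm{OPT}_{\mathsf{Bench}}$, whereas a loss of $O(\log^{1+\varepsilon}(2R))$ suffices for every fixed $\varepsilon>0$. A loss of $O(\log (2R))$ is impossible.
3. For arbitrary costs and monotone benchmarks that ignore unaffordable sets, the worst-case gap between the two kinds of mechanism is $\Theta(\log(2\zeta))$, where $\zeta$ is the largest number of items owned by one player.

## 1 Introduction

In the model of Neogi, Pashkovich and Swamy [10], a set $U$ of items is partitioned into sets $G_1,\dots,G_k$ owned by $k$ players. Player $i$ has a private cost function $c_i$ on the subsets of $G_i$, and $c(S)=\sum_i c_i(S\cap G_i)$. A buyer with valuation $v$ wants a truthful mechanism that buys a valuable set and pays at most $B$.

With one item per player, the setting of Singer [13], mechanisms are compared with
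$$\mathrm{OPT}_{\mathsf{Alg}}=\max\{v(S): c(S)\le B\}.$$
With up to $\zeta$ items per player, a monopolist can force a ratio of $\Omega(\zeta)$ against this quantity [10]. The authors of [10] therefore introduce
$$\mathrm{OPT}_{\mathsf{Bench}}=\max\Bigl\{\min_i v(S-G_i): c(S)\le B\Bigr\}$$
and approximate it within a constant factor for XOS valuations. They also observe that no mechanism is best on every input, so some benchmark has to be chosen.

This raises the question of what the available choices are. $\mathrm{OPT}_{\mathsf{Bench}}$ writes off the dominant player entirely, and the impossibility result does not show that this is necessary. *Which benchmarks can budget-feasible mechanisms attain?*

### 1.1 Our contributions and results

Throughout, $v$ is monotone and subadditive. A *benchmark* is a nonnegative function $F$ of the cost profile. It is *monotone* if lowering costs never decreases it. Both $\mathrm{OPT}_{\mathsf{Alg}}$ and $\mathrm{OPT}_{\mathsf{Bench}}$ are monotone. A mechanism *attains* $F$ if its expected value is at least $F(c)$ for every $c$.

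**The characterization.** Fix a player $i$ and the other players' costs $c_{-i}$. Let $\mathrm{LP}_{-i}$ be the largest expected value that the others can supply at expected cost at most $B$. Let $\kappa_j(c_i)$ be the least expected cost at which $i$ can supply expected value $2^j$. Our condition is
$$\sum_{j\in\mathbb Z:\ 2^j>\mathrm{LP}_{-i}}\ \sup\bigl\{\kappa_j(c_i):\ F(c_i,c_{-i})\ge 2^j\bigr\}\ \le\ B\qquad\text{for all } i,\ c_{-i}. \tag{K}$$
Each scale of value that only player $i$ can reach claims its own share of the budget, and the shares must add up to at most $B$. This has the form of Kraft's inequality for prefix codes.

**Theorem 1.1** (Summary of Theorems 3.1 and 4.3). *Let costs be arbitrary, additive, subadditive or superadditive, and let $F$ be monotone.*

- *(a) If a budget-feasible-in-expectation mechanism attains $F$, then $F/5$ satisfies (K).*
- *(b) If $F$ satisfies (K), then such a mechanism attains $F/258$.*

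For every valuation and every monotone benchmark, this determines the optimal approximation ratio up to an absolute constant. Condition (K) varies one player at a time, so the theorem also shows that a single monopolist is the only obstruction.

Universally budget-feasible mechanisms have an analogous characterization in which the shares are random (Theorems 3.2 and 4.4). Its necessity half requires downward-closed cost classes, such as the class of all cost functions.

**Guarantees relative to $\mathrm{OPT}_{\mathsf{Alg}}$.** Let $R=\mathrm{OPT}_{\mathsf{Alg}}/\mathrm{OPT}_{\mathsf{Bench}}$. Let $g$ be nondecreasing, with $g(1)=1$ and $g(r)/r$ nonincreasing. We show that the optimal worst-case ratio against $\mathrm{OPT}_{\mathsf{Alg}}/g(R)$ is
$$\Theta\Bigl(\sum_{a=0}^{\zeta-1}\frac1{g(2^a)}\Bigr)$$
(Theorem 5.1). The mechanism is universally budget-feasible and allows arbitrary costs. The lower bound holds even in expectation, with two players and additive values and costs. The negative and positive results of [10] are the two ends of this family.

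| $g(r)$ | Benchmark | Optimal ratio |
|---|---|---|
| $1$ | $\mathrm{OPT}_{\mathsf{Alg}}$ | $\Theta(\zeta)$, known from [10] |
| $1+\ln r$ | $\mathrm{OPT}_{\mathsf{Alg}}/(1+\ln R)$ | $\Theta(\log(2\zeta))$ |
| $(1+\frac12\ln r)^{1+\varepsilon}$, $0<\varepsilon\le1$ | $\mathrm{OPT}_{\mathsf{Alg}}/(1+\frac12\ln R)^{1+\varepsilon}$ | $O(1/\varepsilon)$ |
| $r$ | $\mathrm{OPT}_{\mathsf{Bench}}$ | $\Theta(1)$, known for XOS from [10] |

**The power of lotteries.** For XOS valuations, the benchmarks $\mathrm{OPT}_{\mathsf{Alg}}$ and $\mathrm{OPT}_{\mathsf{Bench}}$ do not distinguish universal from in-expectation mechanisms beyond constant factors. Other benchmarks do. For arbitrary costs and monotone benchmarks that ignore unaffordable sets, the gap is always $O(\log(2\zeta))$, and this is tight (Theorem 6.1).

We have not optimized constants. Our statements concern the existence of mechanisms, except for Remark 5.3, which gives a polynomial-time case. We leave open the characterization for universal mechanisms when costs are restricted to be additive.

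### 1.2 Technical overview

**Necessity.** The lower bounds of [4, 10] telescope incentive constraints along a chain of types, each of which can cheaply imitate its predecessor. A violation of (K) supplies one expensive type per scale. These types may use unrelated items, so they need not form a chain.

We build a chain by rescaling the types and merging them by infimal convolution. Monotonicity of $F$ ensures that each merged type must still deliver a large value. Subadditivity of $v$ limits the value that merging makes cheap to a geometric sum.

For universal mechanisms, we read the shares off the price increments of each deterministic menu. The difficulty is that one increment can serve many scales when the player's cost is flat. We therefore first lower the cost so that it grows geometrically with the scale.

**Sufficiency.** Each player is offered a *staircase*, whose price rises by the share of scale $j$ when the delivered value reaches $2^j$. Her staircase starts above what all the other players together can supply. At most one player then accepts, so everyone can be offered the whole budget. A random-sampling mechanism handles the lower scales.

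### 1.3 Related work

The closest work is [10]. Against $\mathrm{OPT}_{\mathsf{Bench}}$, it obtains ratio $O(1)$ for XOS valuations and $O(\log k)$ for subadditive ones. Chan and Chen [4] proved a logarithmic lower bound for a monopolist with identical units. For recent single-dimensional results, see [8, 11].

Our question is modelled on the work of Chen, Gravin and Lu [5]. They characterize exactly the attainable monotone benchmarks for the single-parameter digital-goods auctions of [7]. Their condition involves the equal-revenue distribution and is different from ours.

Revenue guarantees of the form $\mathrm{OPT}/\log^{1+\varepsilon}\mathrm{OPT}$, together with impossibility at $\varepsilon=0$, appear in Lu, Teng and Yu [9]. Guessing a scale from a summable distribution, as we do in Section 5, is an idea from that line of work. Making an offer that only the top player can accept goes back to Ronen's lookahead auction [12].

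Ben-Moshe, Hart and Nisan [3] show that monotonicity limits the advantage of complex menus in multi-good revenue maximization. Dobzinski and Dughmi [6] separate truthfulness in expectation from universal truthfulness under complexity constraints. Our separation uses no such constraints.

Our sampling mechanism (Lemma 4.1) is assembled from existing ideas: random partitioning [2, 10], value-capped VCG [10], and a factor-2 self-bounding approximation of a subadditive function. We recall the last of these from the single-dimensional work [1], and include a proof.

## 2 Preliminaries

The valuation $v$ is monotone and subadditive, with $v(\emptyset)=0$. The budget satisfies $B>0$, and $\zeta=\max_i|G_i|$. For $A\subseteq[k]$, let $G_A=\bigcup_{i\in A}G_i$.

A *lottery* $x$ is a distribution over sets, and $v(x)$ and $c(x)$ denote expectations. Let $\mathrm{OPT}(A)$ be the largest value of a subset of $G_A$ of cost at most $B$. Let $\mathrm{LP}(A)$ be the same maximum over lotteries. Both are monotone and subadditive in $A$. For $A=[k]-\{i\}$ we write $\mathrm{OPT}_{-i}$ and $\mathrm{LP}_{-i}$. Note that $\mathrm{OPT}_{\mathsf{Bench}}\le\min_i \mathrm{OPT}_{-i}$.

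**Cost classes.** A *cost function* is a monotone map $c_i:2^{G_i}\to\mathbb R_+$ with $c_i(\emptyset)=0$. Player $i$'s cost function, or *type*, lies in a public class $\mathcal C_i$. The *infimal convolution* of two cost functions is
$$(d\,\square\,d')(S)=\min_{T\subseteq S}\bigl(d(T)+d'(S-T)\bigr).$$
It is a cost function, and it is at most both $d$ and $d'$.

A class is *closed* if it is closed under $\square$ and under multiplication by scalars in $(0,1]$. The additive, subadditive and superadditive cost functions each form a closed class.

A class is *downward closed* if it contains every cost function lying pointwise below one of its members. Such a class is closed. Examples are the class of all cost functions and the no-overbidding class, in which every single item costs at most $B$.

**Mechanisms.** We use the definitions of [10].

- A deterministic mechanism is *budget-feasible* if it is truthful and individually rational (IR), pays nothing to a player who supplies nothing, and pays at most $B$ in total.
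- A *universally budget-feasible* mechanism is a distribution over deterministic budget-feasible mechanisms. As usual, menus depend measurably on the random seed.
- A mechanism is *budget-feasible in expectation* if truthfulness and the payment bound hold in expectation, and the other two requirements hold with probability 1.

We say accordingly that a benchmark is *universally attainable* or *attainable in expectation*.

To specify an in-expectation mechanism, it suffices to give a lottery $x$ and expected payments $p_i\ge c_i(x)$, with $p_i=0$ if $x$ never meets $G_i$. When the realized set $S$ meets $G_i$, we pay
$$c_i(S\cap G_i)+\frac{p_i-c_i(x)}{\Pr[S\cap G_i\neq\emptyset]}.$$

**The two conditions.** For $j\in\mathbb Z$, let
$$\mu_j(c_i)=\min\{c_i(S):S\subseteq G_i,\ v(S)\ge2^j\},$$
and let $\kappa_j(c_i)$ be the same minimum over lotteries. We set $\min\emptyset=\infty$ and $\sup\emptyset=0$.

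**Definition 2.1.** Given $i$ and $c_{-i}$, let $\pi_j^F=\sup\{\kappa_j(c_i):c_i\in\mathcal C_i,\ F(c_i,c_{-i})\ge2^j\}$. The benchmark $F$ *satisfies (K)* if $\sum_{j:\,2^j>\mathrm{LP}_{-i}}\pi^F_j\le B$ for all $i$ and $c_{-i}$.

**Definition 2.2.** The benchmark $F$ *satisfies (RK)* if, for all $i$ and $c_{-i}$, there are random variables $\xi_j\in[0,B]$, $j\in\mathbb Z$, with $\sum_j\mathbb E[\xi_j]\le B$ and
$$F(c_i,c_{-i})\le \mathrm{OPT}_{-i}+\sum_j2^j\Pr[\xi_j\ge\mu_j(c_i)]\qquad\text{for all }c_i\in\mathcal C_i. \tag{RK}$$

The *level* of a set $S$ with $v(S)>0$ is $\lfloor\log_2v(S)\rfloor$.

**Claim 2.3.** *The subsets of $G_i$ have at most $2\zeta$ distinct levels.*

*Proof.* Order $G_i$ as $e_1,e_2,\dots$ by nondecreasing value, and let $A_t=\{e_1,\dots,e_t\}$. Given $S$ with $v(S)>0$, take the least $t$ with $v(S)\le v(A_t)$. Then $S\not\subseteq A_{t-1}$, so $v(S)\ge v(e_t)$. Hence $v(A_t)\le v(A_{t-1})+v(e_t)<2v(S)$. Each interval $(v(A_t)/2,\,v(A_t)]$ meets at most two levels. ∎

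**Claim 2.4.** *A sequence of numbers in $[0,B]$ with finite sum $Y$ can be split into at most $1+2Y/B$ blocks, each of sum at most $B$.*

*Proof.* Fill blocks greedily in order. Any two consecutive blocks have total sum more than $B$. ∎

## 3 Impossibility results: the conditions are necessary

In both proofs we fix $i$ and $c_{-i}$, and write $F(d)$ for $F(d,c_{-i})$.

**Theorem 3.1.** *Let the cost classes be closed. If a monotone benchmark $F$ is attainable in expectation, then $F/5$ satisfies (K).*

*Proof.* Let $w=\mathrm{LP}_{-i}$. For $d\in\mathcal C_i$, let $x_d$ be the lottery bought from $i$, and let $p(d)$ be her expected payment. Her utility is $u(d)=p(d)-d(x_d)$. We have $u(d)\ge0$ and $p(d)\le B$. The lottery bought from the others has expected cost at most $B$, so subadditivity gives
$$v(x_d)\ge F(d)-w. \tag{1}$$

Take a finite set $J$ of integers $j$ with $2^j>w$, and types $c^j$ with $F(c^j)\ge5\cdot2^j$. It suffices to show that $\sum_{j\in J}\kappa_j(c^j)\le B$. Each term is finite by (1), and we may drop the terms that are zero.

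Put $\rho_j=\kappa_j(c^j)/2^j>0$. If $v(S)\ge2^j$, then buying $S$ with probability $2^j/v(S)$ shows that $\rho_j\le c^j(S)/v(S)$. Therefore
$$v(S)\le2^j+c^j(S)/\rho_j\qquad\text{for all }S\subseteq G_i. \tag{2}$$

*Building the chain.* List $J$ as $j_1,\dots,j_m$ so that the numbers $r_a=\rho_{j_a}$ are nonincreasing. Set $r_{m+1}=0$, and define
$$\sigma_a=\sum_{b\le a}2^{j_b},\qquad h_a=\frac{c^{j_1}}{r_1}\,\square\cdots\square\,\frac{c^{j_a}}{r_a},\qquad d_a=r_ah_a.$$
Since $r_a/r_b\le1$ for $b\le a$, we have $d_a\in\mathcal C_i$, and $d_a\le c^{j_b}$ for all $b\le a$.

Let $t=\max_{b\le a}2^{j_b}$, so that $w<t$ and $\sigma_a<2t$. Monotonicity gives $F(d_a)\ge5t$. By (1), the lottery $x_a:=x_{d_a}$ satisfies $v(x_a)\ge4t\ge2\sigma_a$.

Next, apply (2) to each part of a partition of $S$ that achieves $h_a(S)$. By subadditivity, $v(S)\le\sigma_a+h_a(S)$. Taking expectations under $x_a$ yields
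$$h_a(x_a)\ge\sigma_a. \tag{3}$$

*Telescoping.* For $a<m$, type $d_{a+1}$ may report $d_a$, and $h_{a+1}\le h_a$. So
$$u(d_{a+1})\ge p(d_a)-r_{a+1}h_a(x_a)=u(d_a)+(r_a-r_{a+1})h_a(x_a).$$
Also $B\ge p(d_m)=u(d_m)+r_mh_m(x_m)$. Adding these inequalities, and using $u(d_1)\ge0$ and (3), we obtain
$$B\ge\sum_{a=1}^m(r_a-r_{a+1})\sigma_a=\sum_{a=1}^m r_a2^{j_a}=\sum_{j\in J}\kappa_j(c^j).\qquad∎$$

**Theorem 3.2.** *Let the cost classes be downward closed. If a monotone benchmark $F$ is universally attainable, then $F/24$ satisfies (RK).*

*Proof.* For each deterministic mechanism in the support, let $P_j$ be the supremum of the payments to $i$ over all reports on which she supplies value less than $2^{j+1}$. The $P_j$ are nondecreasing and lie in $[0,B]$. So the increments $\Delta_j=P_j-P_{j-1}$ are nonnegative and sum to at most $B$.

Let $\theta=2/3$. Draw a deterministic mechanism from the given distribution. Independently, draw an integer $s\ge0$ with probability $2^{-s-1}$. Set
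$$\xi'_l=\min\{B,\ 3\theta^{-s}\Delta_{l-s}\}.$$
Then
$$\sum_l\mathbb E[\xi'_l]\le3B\sum_{s\ge0}2^{-s-1}(3/2)^s=6B. \tag{4}$$

*Lowering the type.* Fix $c_i$, and write $\mu_j=\mu_j(c_i)$. Call $j$ *affordable* if $\mu_j\le B$. The affordable integers are bounded above, and any integer below an affordable one is affordable. Define
$$m_j=\begin{cases}\min\{\theta^{l-j}\mu_l:\ l\ge j,\ l\text{ affordable}\}&\text{if $j$ is affordable},\\ \mu_j&\text{otherwise.}\end{cases}$$
Then $m_j\le\mu_j$, the $m_j$ are nondecreasing, and $m_{j-1}\le\theta m_j$ for affordable $j$.

Let $d(S)=m_j$ if $S$ has level $j$, and let $d(S)=0$ if $v(S)=0$. This is a cost function with $d\le c_i$. So $d\in\mathcal C_i$ and $F(d)\ge F(c_i)$.

*Bounding what $d$ supplies.* Suppose a deterministic mechanism buys from type $d$ a set $S$ of level $j$, at price $p$. By IR, $m_j\le p\le B$, so $j$ is affordable. Every set of value less than $2^j$ costs this type at most $m_{j-1}$. Truthfulness and IR therefore give $p-m_j\ge P_{j-1}-m_{j-1}$. Since $p\le P_j$,
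$$\Delta_j\ge m_j-m_{j-1}\ge m_j/3=\theta^{l-j}\mu_l/3$$
for some affordable $l\ge j$. Hence
$$v(S)\le\sum_{l\text{ affordable}}\ \sum_{s\ge0}2^{l-s+1}\,\mathbf 1\bigl[3\theta^{-s}\Delta_{l-s}\ge\mu_l\bigr].$$
This also holds when $v(S)=0$. The expectation of the right side is $4\sum_l2^l\Pr[\xi_l'\ge\mu_l]$. The other players always supply value at most $\mathrm{OPT}_{-i}$, so
$$F(c_i)\le F(d)\le \mathrm{OPT}_{-i}+4\sum_l2^l\Pr[\xi'_l\ge\mu_l].$$

Finally, let $\xi_l=\xi'_l$ with probability $1/6$, and $\xi_l=0$ otherwise. These variables do not depend on $c_i$, and by (4) they witness (RK) for $F/24$. ∎

## 4 Mechanisms: the conditions are sufficient

This section needs no assumption on the cost classes, and $F$ need not be monotone.

### 4.1 Two building blocks

The first mechanism covers the scales at which there is competition. Its proof is in Appendix A.

**Lemma 4.1.**

- *(a) The benchmark $\min_i\mathrm{LP}_{-i}/128$ is attainable in expectation.*
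- *(b) The benchmark $\min_i\mathrm{OPT}_{-i}/240$ is universally attainable.*

The second mechanism covers the remaining scales.

> **Mechanism Staircase**
>
> *Input:* for each player $i$, increments $\pi_j\ge0$ indexed by $J_i=\{j:\mathrm{OPT}_{-i}<2^j\le v(G_i)\}$. They sum to at most $B$ and do not depend on $c_i$.
>
> 1. Player $i$ may opt out, or take a *step* $j\in J_i$. At step $j$ she supplies a cheapest set of value at least $2^j$ and is paid $P_j=\sum_{l\in J_i,\,l\le j}\pi_l$.
> 2. For each player, execute the option of largest reported utility. Break ties toward the highest step, with opting out ranked lowest.
>
> The *lottery version* uses lotteries in place of sets, and $\mathrm{LP}_{-i}$ in place of $\mathrm{OPT}_{-i}$.

**Lemma 4.2.** *Staircase is budget-feasible. If $\mu_j(c_i)\le\pi_j$ for some $i$ and $j\in J_i$, it obtains value at least $2^j$. The lottery version is budget-feasible in expectation, and has the same guarantee with $\kappa_j$ in place of $\mu_j$.*

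*Proof.* The chosen option exists because $J_i$ is bounded above and, if $J_i$ is infinite, $P_j\to0$ as $j\to-\infty$.

A player cannot affect her steps or their prices. Any report that leads to step $j$ gives her utility at most $P_j-\mu_j(c_i)$. Truthfulness and IR follow.

If $i$ takes step $j$, then $\mu_j(c_i)\le P_j\le B$. So for every $i'\neq i$,
$$\mathrm{OPT}(\{i\})\ge2^j>\mathrm{OPT}_{-i}\ge \mathrm{OPT}(\{i'\}).$$
This can hold for at most one player, so the total payment is at most $B$.

If $\mu_j(c_i)\le\pi_j$, then step $j$ has utility at least $P_j-\pi_j$. This is at least the entire payment of any lower option, so $i$ takes step $j$ or a higher one.

The same argument applies to lotteries. ∎

### 4.2 Budget-feasible-in-expectation mechanism

**Theorem 4.3.** *If $F$ satisfies (K), then $F/258$ is attainable in expectation.*

*Proof.* With probability $256/258$, run the mechanism of Lemma 4.1(a). Otherwise, run the lottery version of Staircase with increments $\pi_j^F$.

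Fix $c$, and let $i$ minimize $\mathrm{LP}_{-i}$. If $F(c)\le2\,\mathrm{LP}_{-i}$, the first mechanism obtains at least $F(c)/256$.

Otherwise, let $j=\lfloor\log_2F(c)\rfloor$. Then $2^j>\mathrm{LP}_{-i}$ and $\kappa_j(c_i)\le\pi^F_j\le B$. So $j\in J_i$, and Staircase obtains at least $2^j>F(c)/2$. ∎

### 4.3 Universally budget-feasible mechanism

**Theorem 4.4.** *If $F$ satisfies (RK), then $F/730$ is universally attainable.*

*Proof.* For each player $i$, draw the variables $\xi_j$, $j\in J_i$, independently, with the marginals given by (RK). Their sum $Y$ is almost surely finite; if it is infinite, use zero increments.

List the variables by decreasing $j$, and split them into blocks as in Claim 2.4. Keep one block chosen uniformly at random, set the other variables to zero, and run Staircase with the resulting increments.

All these choices can be generated from uniform random numbers drawn before the reports are seen. Once those numbers are fixed, player $i$'s increments depend only on $c_{-i}$. So the mechanism is universally budget-feasible.

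By independence, $\mathbb E[Y\mid\xi_j]\le2B$. By Jensen's inequality, conditional on $\xi_j$, the index $j$ is kept with probability at least
$$\mathbb E\Bigl[\frac1{1+2Y/B}\ \Big|\ \xi_j\Bigr]\ge\frac15.$$
Let $A$ be the set of kept indices $j$ with $\xi_j\ge\mu_j(c_i)$. By Lemma 4.2, the value obtained is at least $2^j$ for every $j\in A$, and hence at least $\frac12\sum_{j\in A}2^j$. The expected value $W$ of this mechanism thus satisfies, for every $i$,
$$W\ge\frac1{10}\sum_{j\in J_i}2^j\Pr[\xi_j\ge\mu_j(c_i)].$$

In (RK), the terms with $2^j>v(G_i)$ vanish, and the terms with $2^j\le \mathrm{OPT}_{-i}$ sum to at most $2\,\mathrm{OPT}_{-i}$. Therefore
$$F(c)\le3\min_i\mathrm{OPT}_{-i}+10W.$$
It remains to run the above mechanism with probability $10/730$, and the mechanism of Lemma 4.1(b) otherwise. ∎

## 5 Guarantees relative to $\mathrm{OPT}_{\mathsf{Alg}}$

Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing, with $g(1)=1$ and $g(r)/r$ nonincreasing. Put $g(\infty)=\lim_{r\to\infty} g(r)$, and define
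$$F_g=\frac{\mathrm{OPT}_{\mathsf{Alg}}}{g(R)},\qquad H=\sum_{a=0}^{\zeta-1}\frac1{g(2^a)}\ge1.$$
Here $R=\infty$ when $\mathrm{OPT}_{\mathsf{Bench}}=0$. The function $x/g(x/y)$ is nondecreasing in both $x$ and $y$ on $x\ge y\ge0$. So $F_g$ is monotone, and $F_g\ge \mathrm{OPT}_{\mathsf{Bench}}$.

**Theorem 5.1.**

- *(a) For any cost classes, $F_g/(720+6H)$ is universally attainable.*
- *(b) For every $\zeta$, there is a two-player instance with an additive valuation and additive costs on which $F_g/\alpha$ is attainable in expectation only if $\alpha\ge H/60$.*

*Proof.* **Part (a).** For each player $i$, let $j_0<j_1<\cdots$ be those levels $j$ of subsets of $G_i$ that satisfy $2^j>\mathrm{OPT}_{-i}$. By Claim 2.3, there are at most $2\zeta$ of them.

Pick $a\in\{0,\dots,2\zeta-1\}$ with probability $1/(2Hg(2^a))$. These probabilities sum to at most 1, and with the remaining probability we buy nothing. Run Staircase, giving each player the increment $B$ at her level $j_a$, if it exists, and zero increments elsewhere.

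We run this mechanism with probability $6H/(720+6H)$, and the mechanism of Lemma 4.1(b) otherwise.

Let $i$ minimize $w=\mathrm{OPT}_{-i}$. If $\mathrm{OPT}_{\mathsf{Alg}}\le3w$, then Lemma 4.1(b) gives value at least $F_g/720$.

Otherwise, $\mathrm{OPT}(\{i\})\ge \mathrm{OPT}_{\mathsf{Alg}}-w>\frac23\mathrm{OPT}_{\mathsf{Alg}}$. The level $j$ of a set achieving $\mathrm{OPT}(\{i\})$ then satisfies $2^j>\mathrm{OPT}_{\mathsf{Alg}}/3>w$ and $\mu_j(c_i)\le B$. So $j=j_a$ for some $a$. Moreover,
$$\mathrm{OPT}_{\mathsf{Alg}}\ge2^{j_a}>2^aw\ge2^a\,\mathrm{OPT}_{\mathsf{Bench}},$$
so $R\ge2^a$. By Lemma 4.2, Staircase obtains expected value at least $2^j/(2Hg(2^a))\ge F_g/(6H)$.

**Part (b).** Player 1 owns items $e_1,\dots,e_\zeta$ with $v(e_a)=2^a$. Player 2 owns one item of value 1, and we fix its cost at 0. Thus $\mathrm{LP}_{-1}=1$.

Let $c^a$ be the additive type of player 1 in which $e_a$ costs $B$ and each of her other items costs $2^\zeta B$. Under $c^a$ we have $\mathrm{OPT}_{\mathsf{Alg}}=2^a+1$ and $\mathrm{OPT}_{\mathsf{Bench}}=1$. Hence
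$$F_g(c^a)\ge f_a:=2^a/g(2^a).$$
Every item of player 1 costs at least $B/2^a$ per unit of value, so $\kappa_j(c^a)\ge2^{j-a}B$.

Suppose $F_g/\alpha$ is attainable in expectation. Let $\pi_j$ be the quantities of Definition 2.1 for $F_g/(5\alpha)$. Theorem 3.1 gives $\sum_{j\ge1}\pi_j\le B$. We bound $\sum_{a=1}^\zeta 1/g(2^a)=\sum_a f_a2^{-a}$ in two parts.

- The indices with $f_a<10\alpha$ contribute at most $10\alpha$.
- For any other index, put $j(a)=\lfloor\log_2(f_a/(5\alpha))\rfloor\ge1$. Then $f_a2^{-a}<10\alpha\,2^{j(a)-a}$ and $2^{j(a)-a}\le\pi_{j(a)}/B$. For fixed $j$, the numbers $2^{j-a}$ with $j(a)=j$ sum to at most twice their maximum, hence to at most $2\pi_j/B$. So these indices contribute at most $20\alpha$.

Since $g(2^a)\le2g(2^{a-1})$, we conclude that $H/2\le\sum_{a=1}^\zeta1/g(2^a)\le30\alpha$. ∎

**Remark 5.2 (Monotonicity is needed).** In the instance of part (b), let $F=\mathrm{OPT}_{\mathsf{Alg}}$ on the $\zeta$ profiles used there, and let $F=0$ elsewhere. Offering $B$ to player 1 for any one item, and $0$ to player 2 for hers, attains $F$. Yet for any fixed $\alpha$, the sum in (K) for $F/\alpha$ grows linearly with $\zeta$.

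**Remark 5.3 (A polynomial-time case).** Suppose $v$ is also XOS, and we have the demand oracle of [10], which maximizes $v(S)-\lambda c(S)$ over $S\subseteq G_A$. Modify part (a) as follows.

- Use Lemma 4.1(a) and the lottery version of Staircase.
- Let $j_0<j_1<\cdots$ be all integers $j$ with $2^j>\mathrm{LP}_{-i}$. Make no offer to $i$ if $\mathrm{LP}_{-i}=0$.
- Pick $a\ge0$ with probability $1/((a+1)(a+2))$, and run each of the two mechanisms with probability $1/2$.

Let $X=\mathrm{LP}([k])$ and $Y=\min_i\mathrm{LP}_{-i}$. The same two cases give expected value $\Omega(X/\log^2(2X/Y))$. This is $\Omega(\mathrm{OPT}_{\mathsf{Alg}}/\log^2(2R))$, by monotonicity of $x/g(x/y)$ for $g(r)=(1+\frac12\ln r)^2$.

An XOS valuation already satisfies (5) below with $\tilde v=v$ [10, Claim 4.1]. So every optimization performed is an LP over lotteries with $O(1)$ constraints, whose dual is separated by a demand query. This budget-feasible-in-expectation mechanism therefore runs in polynomial time.

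## 6 Universal versus in-expectation budget-feasibility

We say that $F$ *ignores unaffordable sets* if $F(c)=F(c')$ whenever, for all $i$ and $S\subseteq G_i$, the costs $c_i(S)$ and $c'_i(S)$ are equal or both exceed $B$. Every $F_g$ has this property.

Without it the gap is trivially infinite. An in-expectation mechanism can buy an item of cost $2B$ with probability $1/2$, and a universal mechanism can never buy it.

**Theorem 6.1.** *Let each $\mathcal C_i$ consist of all cost functions.*

- *(a) If $F$ is monotone, ignores unaffordable sets, and is attainable in expectation, then $F/O(\log(2\zeta))$ is universally attainable.*
- *(b) A loss of $\Omega(\log\zeta)$ is necessary for some such $F$, even with one player and an additive valuation.*

*Proof.* **Part (a).** Let $D=\log_2\zeta+3$. We show that $F/(40D)$ satisfies (RK), which suffices by Theorem 4.4.

Fix $i$ and $c_{-i}$, and let $w=\mathrm{OPT}_{-i}$. Let $\pi_j=\pi_j^{F/5}$ if $2^j>3w$, and $\pi_j=0$ otherwise. For $M>B$, a superscript $M$ means that every value of a player's cost function exceeding $B$ is replaced by $M$. This operation changes neither $F$ nor the $\pi_j$.

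*The $\pi_j$ sum to at most $B$.* Suppose $S\subseteq U-G_i$ costs each player at most $B$. By Claim 2.4 and subadditivity, $v(S)\le(1+2c(S)/B)\,w$. Under $c_{-i}^M$, a lottery of cost at most $B$ puts probability at most $B/M$ on all other sets. So under $c^M_{-i}$,
$$\mathrm{LP}_{-i}\le3w+v(U)B/M.$$
Applying Theorem 3.1 and letting $M\to\infty$ gives $\sum_j\pi_j\le B$.

*The random shares.* Draw $s\ge0$ with probability $2^{-s-1}$. For each level $l$ of a subset of $G_i$, set
$$\xi'_l=\min\{B,\ 2^{s+1}\pi_{l+1-s}\}.$$
Set $\xi'_l=0$ for all other $l$. By Claim 2.3,
$$\sum_l\mathbb E[\xi'_l]=\sum_{s\ge0}\ \sum_{\text{levels }l}\min\{2^{-s-1}B,\ \pi_{l+1-s}\}\le B\sum_{s\ge0}\min\{\zeta2^{-s},1\}\le DB.$$

*The guarantee.* If $F(c_i,c_{-i})\le30w$, the inequality in (RK) is immediate. Otherwise let $j=\lfloor\log_2(F(c_i,c_{-i})/5)\rfloor$, so that $2^j>3w$. Then $\kappa_j(c_i^M)\le\pi_j$ for every $M$. Take a limit point of the corresponding lotteries as $M\to\infty$. It is a lottery $x$ on sets of cost at most $B$, with $v(x)\ge2^j$ and $c_i(x)\le\pi_j$.

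Sets of value at least $2^{j-1}$ contribute at least $2^{j-1}$ to $v(x)$. So some such set $S$ in the support has $c_i(S)/v(S)\le\pi_j/2^{j-1}$. Write its level as $l=j-1+s_0$, with $s_0\ge0$. Then
$$\mu_l(c_i)\le c_i(S)\le\min\{B,\ 2^{s_0+1}\pi_j\}.$$
The right side equals $\xi'_l$ when $s=s_0$. Hence
$$2^l\Pr[\xi'_l\ge\mu_l(c_i)]\ge2^{l-s_0-1}=2^{j-2}>F(c_i,c_{-i})/40.$$
Keeping each $\xi'_l$ with probability $1/D$, and setting it to zero otherwise, gives the required variables.

**Part (b).** One player owns $e_1,\dots,e_\zeta$, and $v$ is additive with $v(e_a)=2^a$. Let
$$F(c)=\max_{S:\ c(S)\le B}\ v(S)\cdot\min\Bigl\{1,\frac{B}{\zeta\,c(S)}\Bigr\},$$
where the minimum is 1 if $c(S)=0$. This benchmark is monotone and ignores unaffordable sets.

Suppose $S$ witnesses $F(c)\ge2^j$. Buying $S$ with probability $2^j/v(S)$ costs at most $B/\zeta$. It also costs at most $2^{j-1}B$, because $v(S)\ge2$. Since $F<2^{\zeta+1}$,
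$$\sum_j\pi_j^F\le\zeta\cdot\frac B\zeta+\sum_{j\le0}2^{j-1}B=2B.$$
As $\kappa_j\le\kappa_{j+1}/2$, the benchmark $F/2$ satisfies (K). By Theorem 4.3, $F/516$ is attainable in expectation.

Now suppose $F/\alpha$ is universally attainable, and let $\xi_j$ be the variables given by Theorem 3.2. For $\delta\in[B/\zeta,B]$, consider the additive type in which $e_a$ costs $\delta$ and every other item costs $2B$. It has $\mu_j=\delta$ for $j\le a$, and $\mu_j>B$ for $j>a$. Dividing (RK) by $2^a$ gives
$$\frac{B}{24\alpha\zeta\delta}\le\sum_{j\le a}2^{j-a}\Pr[\xi_j\ge\delta].$$
Integrating over $\delta$ and summing over $a=1,\dots,\zeta$ yields
$$\frac{B\ln\zeta}{24\alpha}\le2\sum_j\mathbb E[\xi_j]\le2B.$$
So $\alpha\ge(\ln\zeta)/48$. ∎

## References

[1] I. Anagnostides et al. From compensation design to budget-feasible mechanisms: a constant approximation for subadditive valuations. Preprint, 2026. (Cited from memory; the fact we use is proved in Appendix A.)

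[2] X. Bei, N. Chen, N. Gravin, and P. Lu. Budget feasible mechanism design: from prior-free to Bayesian. STOC, 2012.

[3] R. Ben-Moshe, S. Hart, and N. Nisan. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, 2022.

[4] H. Chan and J. Chen. Truthful multi-unit procurements with budgets. WINE, 2014.

[5] N. Chen, N. Gravin, and P. Lu. Optimal competitive auctions. STOC, 2014.

[6] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS, 2009.

[7] A. Goldberg, J. Hartline, A. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior* 55, 2006.

[8] K. Han and P. Lu. Improved budget-feasible mechanisms for submodular valuations: beating 4 deterministically in linear time. arXiv:2612.47310, 2026.

[9] P. Lu, S.-H. Teng, and C. Yu. Truthful auctions with optimal profit. WINE, 2006.

[10] R. Neogi, K. Pashkovich, and C. Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

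[11] R. Neogi, K. Pashkovich, and C. Swamy. An $O(\log\log n)$-approximate budget feasible mechanism for subadditive valuations. EC, 2025.

[12] A. Ronen. On approximating optimal auctions. EC, 2001.

[13] Y. Singer. Budget feasible mechanisms. FOCS, 2010.

## A Proof of Lemma 4.1

**Partitioning.** Place each player independently and uniformly in $N_1$ or $N_2$. We use the random-partitioning lemma [10, Lemma 4.2] in the following form. For every monotone subadditive $h:2^{[k]}\to\mathbb R_+$ with $h(\emptyset)=0$,
$$\Pr\Bigl[h(N_2)\ge h(N_1)\ge\tfrac14\min_ih([k]-\{i\})\Bigr]\ge\tfrac14.$$
Call this the *good event* for $h$. We buy nothing from $N_1$.

**Smoothing.** Let $A_t$ contain each player independently with probability $t$. Define
$$f_S(t)=\mathbb E[v(S\cap G_{A_t})],\qquad\tilde v(S)=\int_0^1f_S(t)\,dt.$$
The function $\tilde v$ is monotone. Subadditivity gives $f_S(t)+f_S(1-t)\ge v(S)$, so $v/2\le\tilde v\le v$.

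Differentiating in each player's inclusion probability gives $tf_S'(t)=\sum_i\bigl(f_S(t)-f_{S-G_i}(t)\bigr)$. Integrating by parts, we get
$$\sum_i\bigl(\tilde v(S)-\tilde v(S-G_i)\bigr)\le\tilde v(S), \tag{5}$$
because the left side equals $v(S)-\tilde v(S)$. By linearity, (5) also holds for lotteries.

**Capped VCG.** Let the range be either all subsets of $G_{N_2}$ or all lotteries over them. Given $V>0$, choose $x$ in the range to maximize
$$\Phi(x)=B\min\{1,\tilde v(x)/V\}-c(x).$$
Pay each $i\in N_2$ the VCG payment $p_i=c_i(x)+\Phi(x)-\max_y\Phi(y)$, where $y$ ranges over the members of the range that avoid $G_i$. This is truthful and IR, and $p_i=0$ if $x$ avoids $G_i$.

To bound the payments, take $y=x-G_i$, the outcome $x$ with the items of $G_i$ deleted. If $\tilde v(x)=0$, this shows that $p_i=0$. Otherwise, concavity of $t\mapsto\min\{1,t/V\}$ gives
$$p_i\le B\Bigl(1-\frac{\tilde v(x-G_i)}{\tilde v(x)}\Bigr).$$
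By (5), the payments total at most $B$.

Suppose the range contains some $y$ with $c(y)\le B/2$ and $v(y)\ge2V$. Then $\Phi(x)\ge\Phi(y)\ge B/2$, and so $v(x)\ge\tilde v(x)\ge V/2$.

**Part (a).** Run capped VCG over lotteries with $V=\mathrm{LP}(N_1)/4$, buying nothing if $V=0$. On the good event for $\mathrm{LP}$, let $y$ play an optimal lottery for $N_2$ with probability $1/2$, and $\emptyset$ otherwise. Then $c(y)\le B/2$ and $v(y)\ge2V$. So the value obtained is at least $\mathrm{LP}(N_1)/8\ge\min_i\mathrm{LP}_{-i}/32$. The good event has probability at least $1/4$, which gives the claim.

**Part (b).** Let $W=\mathrm{OPT}(N_1)$, and buy nothing if $W=0$. Otherwise proceed as follows.

- With probability $4/5$, run capped VCG over sets with $V=W/6$.
- With probability $1/5$, find the first player of $N_2$, in a fixed order, who has a set of value at least $W/3$ and cost at most $B$. If there is one, buy her cheapest such set and pay her $B$.

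The second branch is a sequence of take-it-or-leave-it offers, so it is budget-feasible.

On the good event for $\mathrm{OPT}$, some $O\subseteq G_{N_2}$ has $v(O)\ge W$ and $c(O)\le B$. Split $O$ at the first player at whom its cumulative cost exceeds $B/2$, or at the last player if there is none. This gives that player's part and two other parts, each of cost at most $B/2$.

By subadditivity, one of the three parts has value at least $W/3$. So either the second branch obtains $W/3$, or the first obtains $W/12$. In both cases the expected value is at least $W/15\ge\min_i\mathrm{OPT}_{-i}/60$. The good event has probability at least $1/4$, which completes the proof. ∎
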